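# Learning Controlled SDEs from Density Flows Costs One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many controls must be tested to predict a stochastic differential equation (SDE)
$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t$$
under all other controls, when each test reveals only the density flow. Density flows do not identify the coefficients. Since they are also the object to be predicted, this might seem harmless. We show that it costs exactly one dimension.

Let the controls take values in $\mathbb R^d$, and let the coefficients have Sobolev smoothness $\tau$ in the control value. Then $K$ controls fixed in advance give uniform error $K^{-(\tau-d/2)/(d+1)+o(1)}$ and root-mean-square error $K^{-(\tau+1/2)/(d+1)+o(1)}$. This holds in every state dimension and for every bounded family of sufficiently smooth controls, including infinite-dimensional families. Both exponents are already optimal for a family of sinusoids, on which path laws give the faster uniform rate $K^{-(\tau-d/2)/d+o(1)}$. We also show that passive sampling can be optimal or much slower, depending on the family, and that adaptive sampling with polynomially accurate data gains at most $3/2$ in the exponent.

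## 1 Introduction

A model of a controlled system is useful when it predicts the response to inputs that were never applied. Each new input usually requires a new experiment, so the number of inputs is a basic cost in system identification.

We consider systems of the form
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim p_0,\quad u\in\mathcal H,\tag{1}$$
where $X(t)\in\mathbb R^n$ and $\mathcal H$ is a family of open-loop controls with values in $\mathbb R^d$.

Brogat-Motte, Bonalli, and Rudi (2024) learn (1) in two steps. They first replace the trajectories observed under each control by an estimate of their density flow. They then fit coefficients to these flows. The first step loses identifiability of the coefficients, and accordingly they measure the error on density flows. For an $m$-parameter family of controls, their uniform rate is essentially $K^{-\nu/\max(m,n+1)+1/2}$, where $\nu$ is a smoothness index.

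We ask what the first step costs. *If only density flows are to be predicted, how many more controls are needed because only density flows are used?*

The loss could be large. A path law reveals the coefficients at the current control value, whatever the earlier values were, so learning from paths is a problem on $\mathbb R^d$. A density flow only reveals how the Fokker–Planck operator acts on one density, and that density depends on the whole history of the control. Learning from flows therefore looks like a problem on $\mathcal H$.

**Contributions.** We prove that the history costs one dimension, however large $\mathcal H$ is. Put $\bar\tau=\tau-d/2$. The table lists the exponent $\beta$ in the uniform error $K^{-\beta}$, up to an arbitrarily small loss.

| Data | Controls | Exponent | Result |
|---|---|---|---|
| Flows | fixed in advance, any family | $\bar\tau/(d+1)$, sharp | Theorems 2 and 4 |
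| Path laws | i.i.d., full-rank family | at least $\bar\tau/d$ | Proposition 5 |
| Flows | i.i.d., affine family | $\bar\tau/(d+1)$, sharp | Theorems 4 and 6 |
| Flows | i.i.d., a full-rank quadratic family | at most $4\bar\tau/(m+d)$ | Theorem 6 |
| Flows, to polynomial accuracy | adaptive, sinusoidal family | at most $\bar\tau/(d+1)+3/2$ | Theorem 8 |

"Sharp" refers to the worst case over families. The i.i.d. rows concern the interior of the parameter domain. The second row is an elementary benchmark.

The upper bounds come from a structural result, Theorem 1. All control-to-density maps in the class can be expanded in one fixed sequence of features of the control, with explicit algebraic decay. The diffusion matrix may depend on the control.

### 1.1 Related Work

**Controlled SDE estimation.** The closest work is Brogat-Motte, Bonalli, and Rudi (2024), which builds on Bonalli and Rudi (2025). It proves no lower bounds and leaves infinite-dimensional control families open. Brogat-Motte, Rudi, and Bonalli (2025) choose controls sequentially under safety constraints and regress the density on the control parameter. Their exponent also tends to zero as $m$ grows.

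**Marginals and paths.** Duffield (2026) describes the SDEs that share one marginal flow, and Guan et al. (2025) restore identifiability through a gradient structure. Yi, Balakrishnan, and Mena (2026) compare snapshots with trajectories for estimating the velocity field of a single uncontrolled flow, counting particles and observation times. Our gap concerns generalization across controls, and it remains with infinitely many particles and times.

**Operator learning.** Lipschitz and $C^k$ operators on infinite-dimensional sets cannot in general be learned at algebraic rates (Kovachki, Lanthaler, and Mhaskar, 2024; Adcock, Griebel, and Maier, 2024). Holomorphic operators can (Reinhardt, Wang, and Zech, 2024). Brugiapaglia, Franco, and Nelsen (2026) ask for further classes that arise in applications and have algebraic sample complexity. Our maps form such a class, although they are only finitely differentiable in the control.

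**Tools.** Kernels built from Volterra series go back to de Figueiredo and Dwyer (1980), and signature kernels are related (Király and Oberhauser, 2019). Localizing and then summing a power series in $\ell^q$ follows Cohen and DeVore (2016). Our designs use greedy selection (Srinivas et al., 2010) and leverage sampling (Cohen and Migliorati, 2017; Krieg and Ullrich, 2021). The sharp lower bound combines filtered backprojection (Natterer, 1986) with a localized form of the Ornstein–Uhlenbeck ambiguity in Example 1 of Brogat-Motte, Bonalli, and Rudi (2024).

### 1.2 Paper Organization

Section 2 defines the problem, Section 3 gives the expansion and the estimator, and Section 4 states the rates. All proofs are in Appendix A.

## 2 Problem Setting

**Density flows.** Fix $T>0$ and write $c=(b,a)$ with $a=\sigma\sigma^\top$. The density $p_c^u(t)$ of $X(t)$ under the control $u$ solves
$$\partial_tp=\tfrac12\sum_{i,j}\partial_{ij}(a_{ij}p)-\sum_i\partial_i(b_ip),\qquad p(0)=p_0,\tag{2}$$
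with coefficients evaluated at $(t,x,u(t))$. For flows, $\|\cdot\|$ denotes the norm of $L^2([0,T]\times\mathbb R^n)$.

**Dataset.** The learner receives controls $u_1,\dots,u_K\in\mathcal H$ and functions $\hat p_k$ with
$$\|\hat p_k-p_c^{u_k}\|\le\varepsilon .$$
The errors are otherwise arbitrary. The data are *exact* if $\varepsilon=0$. A design is *non-adaptive* if the controls are chosen, possibly at random, before any flow is seen.

**Learning problem.** The learner outputs a prediction $\hat p^u$ for every $u\in\mathcal H$. Given a probability measure $\mathbb P_c$ on $\mathcal H$, which does not depend on the model, the risks are
$$\mathcal R_\infty=\sup_{u\in\mathcal H}\|\hat p^u-p_c^u\|,\qquad \mathcal R_2=\Big(\int\|\hat p^u-p_c^u\|^2\,d\mathbb P_c(u)\Big)^{1/2}.$$

**Parametrized controls.** When $\mathcal H=\{u_\theta:\theta\in\Theta\}$, we take $\Theta=(-1,1)^m$ and $\mathbb P_c$ uniform. Sampling is *passive* if the parameters are i.i.d. from $\mathbb P_c$. We write $\mathcal R'_\infty\le\mathcal R_\infty$ and $\mathcal R'_2\le\mathcal R_2$ for the risks restricted to $\Theta'=[-\frac12,\frac12]^m$.

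**Example 1 (Two families).** The *sinusoidal family* has $m=d+1$, $\omega=4\pi/T$, and
$$u_\theta(t)=(\theta_1\cos\omega t+\theta_{d+1}\sin\omega t,\ \theta_2,\dots,\theta_d).$$
The *quadratic family* has $m>d$, $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^{m-d}$, and
$$u_\theta(t)=\theta'+\vartheta(t)|\theta''|^2e_1,$$
where $\vartheta$ is smooth, equals $0$ on $[0,T/4]$, and equals $1$ on $[T/2,T]$. In both families $\partial_\theta u_\theta(t)$ has rank $d$ everywhere.

## 3 Proposed Method

### 3.1 Assumptions and Universal Expansion

Fix integers $\tau>d/2$ and $\varsigma>n/2+4$, and constants $\kappa,R>0$. Let $\mathcal X=\mathbb R\oplus H^\varsigma(\mathbb R^n)$ be the Hilbert space of sums of a constant and a Sobolev function. It embeds in $W^{4,\infty}(\mathbb R^n)$. Define
$$\bar\tau\triangleq\tau-\frac d2,\qquad \alpha\triangleq\frac{\bar\tau}{d+1},\qquad\text{so that}\qquad \alpha+\frac12=\frac{\tau+1/2}{d+1}.$$

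**Assumption 1 (Coefficients).** The model belongs to the class $\mathcal F$ of measurable pairs $(b,a)$ with $a$ symmetric, $a\succeq\kappa I_n$, and
$$\sup_{t\in[0,T]}\big\|v\mapsto(b,a-\kappa I_n)(t,\cdot,v)\big\|_{H^\tau(\mathbb R^d;\,\mathcal X^{n+n^2})}\le R .$$

**Assumption 2 (Initial density).** We have $p_0\in H^3(\mathbb R^n)$.

**Assumption 3 (Controls).** The set $\mathcal H$ is relatively compact in $C^s([0,T];\mathbb R^d)$ for an integer $s\ge\alpha+3/2$.

Assumption 1 requires no regularity in time. Assumption 3 allows an entire ball of $H^{s+1}([0,T];\mathbb R^d)$. We assume nothing about identifiability or excitation.

**Theorem 1 (Universal expansion).** *Let Assumptions 1–3 hold and let $0<\beta<\alpha$. There are Borel functions $\psi_j:\mathcal H\to\mathbb R$ with*
$$\sup_{u\in\mathcal H}|\psi_j(u)|\le j^{-\beta-1/2},\qquad j\ge1,$$
*and a constant $C$, with the following property. For every $c\in\mathcal F$ and $t\in[0,T]$, there are $z_j(t)\in L^2(\mathbb R^n)$ such that*
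$$p_c^u(t)=\sum_{j\ge1}\psi_j(u)z_j(t)\quad\text{for all }u\in\mathcal H,\qquad \sum_{j\ge1}\|z_j(t)\|_{L^2}^2\le C .$$

*Sketch of proof.* Expand the coefficients in a Fourier series in the control value, and expand the solution of (2) in a Dyson series. The control then enters only through products of factors $e^{\mathrm i\xi\cdot u(t)}$. Each factor is resolved by about $|\xi|$ time intervals, so the frequencies up to $N$ contribute about $N^{d+1}$ features. Products preserve the summability of their weights.

A control-dependent diffusion adds a difficulty. Each Dyson factor then has size $(t_{i+1}-t_i)^{-1}$, which is not integrable. We obtain an integrable bound by letting the intermediate Sobolev norms depend on the time gaps. ∎

### 3.2 Proposed Estimator

Let $\phi(u)=(\psi_j(u))_j\in\ell^2$. Theorem 1 says that $p_c^u=Z_c\phi(u)$, where the operator $Z_c:\ell^2\to L^2([0,T]\times\mathbb R^n)$ has Hilbert–Schmidt norm bounded uniformly over $\mathcal F$. We use ridge regression:
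$$\hat p^u=\hat Z\phi(u),\qquad \hat Z=\operatorname*{arg\,min}_Z\ \frac1K\sum_{k=1}^K\|Z\phi(u_k)-\hat p_k\|^2+\lambda\|Z\|_{\rm HS}^2 .\tag{3}$$
The prediction is a linear combination of the observed flows, with weights that do not depend on the unknown system.

## 4 Learning Guarantees

### 4.1 Rates for Designed Controls

**Theorem 2 (Upper bounds).** *Let Assumptions 1–3 hold and let $0<\beta<\alpha$. There are constants $C_0,C$ such that, for every probability measure $\mathbb P_c$ on $\mathcal H$ and every $K\ge4$, one can choose $u_1,\dots,u_K\in\mathcal H$ with the following property. For all $c\in\mathcal F$, the estimator (3) with $\lambda=C_0(K^{-1}\log K)^{2\beta+1}$ satisfies*
$$\mathcal R_2+K^{-1/2}\mathcal R_\infty\le C\Big[\Big(\frac{\log K}{K}\Big)^{\beta+1/2}+\varepsilon\Big].$$
*The same bound holds for $\hat p^u=p^u_{\hat c}$ whenever $\hat c\in\mathcal F$ and $\max_k\|p_{\hat c}^{u_k}-\hat p_k\|\le\varepsilon$.*

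With exact data, this gives $\mathcal R_\infty\le K^{-\alpha+o(1)}$ and $\mathcal R_2\le K^{-\alpha-1/2+o(1)}$. The last assertion applies to any fitting procedure, including Fokker–Planck matching, whose output lies in $\mathcal F$ and reproduces the training flows.

**Remark 3 (One snapshot suffices).** Theorem 1 holds at each time. The same proof therefore predicts the densities at a given time $t$, at the same rates in $L^2(\mathbb R^n)$, from the $K$ densities observed at that time alone.

### 4.2 The Cost of Discarding Paths

**Theorem 4 (Lower bounds).** *Take the sinusoidal family, any $n\ge1$, and $p_0=\mathcal N(0,I_n)$. There is a constant $C$ such that, for every $K$, every non-adaptive design, and every estimator based on exact flows, each of the bounds*
$$\mathcal R'_\infty\ge K^{-\alpha}/C,\qquad \mathcal R'_2\ge K^{-\alpha-1/2}/C$$
*holds with probability at least $1/4$ for some $c\in\mathcal F$.*

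*Sketch of proof.* We build two models that agree until time $T/2$. By then, the Gaussian density has been translated by an amount that vanishes unless $\theta$ lies in a small ball. After $T/2$, the models differ by an operator that annihilates the centered Gaussian but not its translates. A design that misses the ball cannot distinguish them. ∎

Thus a family with $d+1$ parameters is already as hard, in exponent, as any infinite-dimensional one. On this same family, path laws do better.

**Proposition 5 (Path laws).** *Take either family of Example 1, with passive sampling, $K\ge2$, and $\delta\in(0,1)$. With probability at least $1-\delta$, any two models $c,\hat c\in\mathcal F$ that have the same path laws under the $K$ sampled controls satisfy*
$$\sup_{\theta\in\Theta'}\|p_{\hat c}^{u_\theta}-p_c^{u_\theta}\|\le C\Big(\frac{\log(K/\delta)}K\Big)^{\bar\tau/d}.$$

For the sinusoidal family, uniform accuracy $\epsilon$ on $\Theta'$ therefore takes about $\epsilon^{-(d+1)/\bar\tau}$ controls from flows, while about $\epsilon^{-d/\bar\tau}$ suffice from paths.

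### 4.3 Passive Sampling

**Theorem 6 (Passive rates).** *Suppose that sampling is passive.*

*(a) Let Assumptions 1 and 2 hold, and let $u_\theta(t)=u_0(t)+E(t)\theta$ with $u_0$ continuous and $E:[0,T]\to\mathbb R^{d\times m}$ Lipschitz. Let $0<\beta<\alpha$, $K\ge2$, and $\delta\in(0,1)$. There is a ridge estimator such that, with probability at least $1-\delta$, for all $c\in\mathcal F$,*
$$\mathcal R'_2+K^{-1/2}\mathcal R'_\infty\le C\Big[\Big(\frac{\log(K/\delta)}K\Big)^{\beta+1/2}+\varepsilon\Big].$$
*The same bound holds for every fitted model $\hat c$ as in Theorem 2.*

*(b) Take the quadratic family and $p_0=\mathcal N(0,I_n)$. For every estimator based on exact flows, there is $c\in\mathcal F$ such that, with probability at least $1/4$,*
$$\mathcal R'_\infty\ge K^{-4\bar\tau/(m+d)}/C .$$

Part (a) covers polynomial, Fourier, and continuous spline controls with any number of coefficients. In part (b) the exponent tends to zero with $m$, although the path laws of the same random controls give the exponent $\bar\tau/d$. For that family, the dependence on $m$ is caused entirely by discarding the paths.

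**Remark 7 (Comparison with the earlier rate).** The exponent $\nu/\max(m,n+1)-1/2$ of Brogat-Motte, Bonalli, and Rudi (2024) requires coefficients of joint Sobolev order $\tau_0>2\nu+2+(n+d+1)/2$. By Sobolev embedding in time, they have the regularity of Assumption 1 with $\tau=\tau_0-\lfloor n/2\rfloor-6$. This gives $\alpha\ge(2\nu-3)/(d+1)$, which is larger than their exponent whenever $\nu\ge3$ and $\max(m,n+1)>d$. On the other hand, their passive bound covers nonlinear families and the boundary of $\Theta$, which Theorem 6(a) does not.

### 4.4 Adaptive Sampling

An adaptive learner could find the small ball of Theorem 4 by studying the first half of the flows. The next result places many such balls at different locations in state space.

**Theorem 8 (Adaptive lower bound).** *Take the sinusoidal family. There is a density $p_0\in H^3(\mathbb R^n)$ such that the following holds for every $A>0$, every $\beta>\alpha+3/2$, and all large $K$. For every learner that chooses $K$ controls sequentially, there are $c\in\mathcal F$ and observation errors with $\varepsilon\le K^{-A}$ for which $\mathcal R'_\infty\ge K^{-\beta}$ with probability at least $1/4$.*

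In particular, when $\bar\tau>\frac32d(d+1)$, adaptivity cannot reach the exponent $\bar\tau/d$ of Proposition 5.

## 5 Conclusion

For non-adaptive designs, learning a controlled SDE from density flows has worst-case effective dimension $d+1$, whatever the dimensions of the state and of the control family. Non-identifiability has a polynomial cost even when the loss involves only density flows.

The results have limits. They determine exponents, and the constants depend on $n$ and on covering numbers of $\mathcal H$. They count controls, and treat the accuracy of each observed flow as given. The models in Theorems 4 and 6(b) use a drift term that is constant in space, so these lower bounds are not proved for compactly supported coefficients. Finally, the exact adaptive exponent remains open within $[\alpha,\alpha+3/2]$.

## Appendix A. Proofs

### A.1 Notation and Organization of the Proofs

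Constants $C$ may change from line to line. They never depend on $c\in\mathcal F$, on $K$, or on the order $r$ of a Dyson term. They do not depend on the localization radius $\eta$ until $\eta$ has been fixed. For $0<\beta<\alpha$, put $q=1/(2\beta+1)$. Then
$$q<1,\qquad(2\tau+1)q>d+1 .\tag{4}$$

Sections A.2 and A.3 prove Theorem 1. Section A.4 proves the upper bounds, Section A.5 the lower bounds, and Section A.6 the benchmark for path laws.

### A.2 An Integrable Bound for the Dyson Series

Let $L(t)$ be the operator in (2), for some $c\in\mathcal F$ and some continuous control. Let $U(t,t')$ be its propagator.

**Lemma 9 (Smoothing).** *For integers $0\le i\le j\le3$,*
$$\|U(t,t')\|_{H^i\to H^j}\le C(t-t')^{-(j-i)/2},$$
*uniformly in the model and the control.*

*Proof.* Write $Lf=\frac12\operatorname{div}(a\nabla f)-\operatorname{div}(\tilde bf)$, where $\tilde b=b-\frac12\operatorname{div}a$ is bounded in $W^{3,\infty}$. Integration by parts and Young's inequality give
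$$\langle Lf,f\rangle_{H^j}\le-\tfrac\kappa4\|f\|_{H^{j+1}}^2+C\|f\|_{H^j}^2,\qquad 0\le j\le3 .$$
The standard variational theory then gives a unique solution, which satisfies
$$\|f(t)\|_{H^j}^2+\int_{t'}^t\|f\|_{H^{j+1}}^2\le C\|f(t')\|_{H^j}^2 .$$
This proves the case $i=j$. It also gives a time in $(t',t)$ at which $\|f\|^2_{H^{j+1}}\le C\|f(t')\|^2_{H^j}/(t-t')$. Propagating from that time in $H^{j+1}$ gains one derivative when $j\le2$. The remaining cases follow by composing over equal subintervals. ∎

For a second-order operator $B$, write $|B|=\max_{j\in\{0,1\}}\|B\|_{H^{2+j}\to H^j}$. If $B$ has the form in (2), then $|B|$ is at most $C$ times the $\mathcal X$-norm of its coefficients.

**Lemma 10 (Majorant).** *There are functions $\rho_r\ge0$ on $[0,T]^r$, depending only on $T$, with $\|\rho_r\|_{L^1}\le C^r$, such that for $t_1<\dots<t_r\le t$,*
$$\|U(t,t_r)B_r\cdots U(t_2,t_1)B_1f\|_{L^2}\le C^r\rho_r(t_1,\dots,t_r)\,\|f\|_{H^3}\prod_{i=1}^r|B_i| .$$

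*Proof.* Take $\rho_1=1$. For $r\ge2$, put $\ell_i=t_{i+1}-t_i$ for $i<r$, and choose
$$j_1=1,\qquad j_r=0,\qquad j_i=\mathbf 1_{\{\ell_i<\ell_{i-1}\}}\quad(1<i<r).$$
By Lemma 9, the operator $U(t_{i+1},t_i)B_i$ maps $H^{2+j_i}$ to $H^{2+j_{i+1}}$ with norm at most $C|B_i|\,\ell_i^{-1+(j_i-j_{i+1})/2}$. The last factor $U(t,t_r)B_r$ maps $H^2$ to $L^2$ with norm at most $C|B_r|$. The powers of the gaps multiply to
$$\rho_r\triangleq\frac{\ell_1^{1/2}}{\ell_1\cdots\ell_{r-1}}\prod_{i=2}^{r-1}\min\Big(1,\frac{\ell_i}{\ell_{i-1}}\Big)^{1/2}
=\frac{(\ell_1\ell_{r-1})^{1/4}}{\ell_1\cdots\ell_{r-1}}\prod_{i=2}^{r-1}e^{-\frac14|\log(\ell_i/\ell_{i-1})|}.$$
Set $\rho_r=0$ when the times are not increasing.

To integrate, bound the factor $\ell_{r-1}^{1/4}$ by $T^{1/4}$. Integrating over $\log\ell_{r-1},\dots,\log\ell_2$ in this order gives a factor at most $8$ each time. Integrating over $\ell_1$ and $t_1$ then gives $\|\rho_r\|_{L^1}\le4T^{3/2}8^{r-2}$. ∎

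### A.3 Proof of Theorem 1

For $\xi\in\mathbb Z^d$, let $N_\xi=1+|\xi|_1$. A *cell of order $r$* is a pair $\mathsf a=(\boldsymbol\xi,\mathbf I)$. Here $\boldsymbol\xi=(\xi_1,\dots,\xi_r)\in(\mathbb Z^d)^r$ and $\mathbf I=I_1\times\dots\times I_r$, where $I_i$ is one of the $N_{\xi_i}$ equal subintervals of $[0,T]$. For $\eta\in(0,1]$, the weight of the cell is
$$\mu_{\mathsf a}=\eta^{r/4}\Big(\int_{\mathbf I}\rho_r\Big)^{1/2}\prod_{i=1}^rN_{\xi_i}^{-\tau}.$$
We discard cells of weight zero. There is one cell of order zero, with weight one.

**Lemma 11 (Local expansion).** *Let $\eta$ be small enough. For each $c\in\mathcal F$, each continuous control $\bar u$, and each time $t$, there are functions $D_{\boldsymbol\xi}:[0,T]^r\to L^2(\mathbb R^n;\mathbb C)$ such that*
$$p_c^{\bar u+\eta w}(t)=\sum_{\mathsf a=(\boldsymbol\xi,\mathbf I)}\int_{\mathbf I}\prod_{i}e^{\mathrm i\xi_i\cdot w(t_i)}\,D_{\boldsymbol\xi}(\mathbf t)\,d\mathbf t\tag{5}$$
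*for every continuous $w$ with $|w|\le1$. Moreover, with $\Gamma_{\mathsf a}=\int_{\mathbf I}\|D_{\boldsymbol\xi}\|_{L^2}$,*
$$\sum_{\text{order }r}\mu_{\mathsf a}^{2q}\le(C\eta^{q/2})^r,\qquad\sum_{\text{order }r}\Big(\frac{\Gamma_{\mathsf a}}{\mu_{\mathsf a}}\Big)^2\le C\,(C\eta^{1/2})^r.\tag{6}$$

*Proof.* **1. Fourier expansion.** Fix a time $t'$. On $(-\pi,\pi)^d$, consider the Hilbert-valued function
$$f(v)=c(t',\cdot,\bar u(t')+\eta v)-c(t',\cdot,\bar u(t')).$$
Since $\tau$ is an integer, $\bar\tau\ge1/2$, and so $H^\tau$ embeds in $C^{1/2}$. Hence $\|f\|_\infty\le C\eta^{1/2}$. By scaling, the derivatives of $f$ of order $\tau$ have $L^2$ norm at most $C\eta^{\bar\tau}$. Therefore $\|f\|_{H^\tau}\le C\eta^{1/2}$.

Multiply $f$ by a fixed cutoff that equals one on the unit ball, and expand in a Fourier series. This gives
$$f(v)=\sum_\xi e^{\mathrm i\xi\cdot v}c_\xi(t')\quad(|v|\le1),\qquad\sum_\xi N_\xi^{2\tau}\|c_\xi(t')\|_{\mathcal X}^2\le C\eta .\tag{7}$$
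As $2\tau>d$, we also have $\sum_\xi\|c_\xi(t')\|_{\mathcal X}\le C\eta^{1/2}$.

**2. Dyson series.** Let $U$ be the propagator along $\bar u$, and let $B_\xi(t')$ be the operator in (2) with coefficients $c_\xi(t')$. Put $B(t')=\sum_\xi e^{\mathrm i\xi\cdot w(t')}B_\xi(t')$. The flow $p=p_c^{\bar u+\eta w}$ is bounded in $H^3$ and satisfies
$$p(t)=U(t,0)p_0+\int_0^tU(t,t')B(t')p(t')\,dt' .$$
By Lemma 9, the integral converges in $H^2$, so the identity may be substituted into itself. By Lemma 10, the iterated integrals converge absolutely, and the remainder after $r$ steps is $O((C\eta^{1/2})^r)$. For small $\eta$, this proves (5) with
$$D_{\boldsymbol\xi}(\mathbf t)=\mathbf 1_{\{t_1<\dots<t_r<t\}}\,U(t,t_r)B_{\xi_r}(t_r)\cdots U(t_2,t_1)B_{\xi_1}(t_1)U(t_1,0)p_0 .$$
The term of order zero is $U(t,0)p_0$.

**3. Summability.** For fixed $\boldsymbol\xi$, there are $\prod_iN_{\xi_i}$ boxes $\mathbf I$. Hölder's inequality gives
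$$\sum_{\mathbf I}\Big(\int_{\mathbf I}\rho_r\Big)^q\le\|\rho_r\|_{L^1}^q\prod_iN_{\xi_i}^{1-q}.$$
Consequently,
$$\sum_{\text{order }r}\mu_{\mathsf a}^{2q}\le\Big(C\eta^{q/2}\sum_{\xi\in\mathbb Z^d}N_\xi^{1-(2\tau+1)q}\Big)^r,$$
and the last series converges by (4). This is where the dimension $d+1$ appears.

Lemma 10 and the Cauchy–Schwarz inequality for the measure $\rho_r\,d\mathbf t$ give
$$\Big(\frac{\Gamma_{\mathsf a}}{\mu_{\mathsf a}}\Big)^2\le C^{r+1}\eta^{-r/2}\int_{\mathbf I}\rho_r(\mathbf t)\prod_iN_{\xi_i}^{2\tau}\|c_{\xi_i}(t_i)\|_{\mathcal X}^2\,d\mathbf t .$$
Sum over $\mathbf I$, and then over $\boldsymbol\xi$ using (7). This proves the second bound in (6). ∎

*Proof of Theorem 1.* Partition $\mathcal H$ into finitely many Borel sets, each within $C^s$ distance $\eta$ of some control $\bar u$. It suffices to treat one set and extend its features by zero. On this set, write $u=\bar u+\eta w$ with $\|w\|_{C^s}\le1$.

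Rescale an interval $I$ of length $T/N_\xi$ to $[-1,1]$. The function $e^{\mathrm i\xi\cdot w}$ then has $C^s$ norm at most $C$. Its Chebyshev expansion therefore has the form
$$e^{\mathrm i\xi\cdot w(t)}=\sum_{l\ge1}\gamma_{\xi,I,l}(w)P_{I,l}(t)\quad(t\in I),\qquad|P_{I,l}|\le1,\quad|\gamma_{\xi,I,l}(w)|\le Cl^{-s},$$
with coefficients continuous in $w$. For a cell $\mathsf a$ and $\mathbf l=(l_1,\dots,l_r)$, define
$$\psi_{\mathsf a,\mathbf l}(u)=\mu_{\mathsf a}\prod_il_i\,\gamma_{\xi_i,I_i,l_i}(w),\qquad z_{\mathsf a,\mathbf l}=\frac1{\mu_{\mathsf a}}\int_{\mathbf I}D_{\boldsymbol\xi}(\mathbf t)\prod_i\frac{P_{I_i,l_i}(t_i)}{l_i}\,d\mathbf t .$$
The functions $\psi_{\mathsf a,\mathbf l}$ depend on neither $c$ nor $t$. Assumption 3 gives $2q(s-1)>1$. Hence, by (6),
$$\sum_{\mathsf a,\mathbf l}\|\psi_{\mathsf a,\mathbf l}\|_\infty^{2q}\le\sum_{r\ge0}(C\eta^{q/2})^r,\qquad\sum_{\mathsf a,\mathbf l}\|z_{\mathsf a,\mathbf l}\|_{L^2}^2\le C\sum_{r\ge0}(C\eta^{1/2})^r .$$

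Fix $\eta$ so that both series converge. Then (5) becomes the absolutely convergent expansion $p_c^u(t)=\sum\psi_{\mathsf a,\mathbf l}(u)z_{\mathsf a,\mathbf l}$. Take real parts, splitting each feature into its real and imaginary parts, and order the features by decreasing supremum norm. Summability in $\ell^{2q}$ gives $\|\psi_j\|_\infty\le Cj^{-1/(2q)}=Cj^{-\beta-1/2}$. Finally, move the constant into $z_j$. ∎

### A.4 Proofs of the Upper Bounds

Put $S=\sum_{k=1}^K\phi(u_k)\otimes\phi(u_k)$ and $\Sigma=\int\phi\otimes\phi\,d\mathbb P_c$.

**Reduction to operator inequalities.** Let $\Delta=\hat Z-Z_c$. Comparing the objective in (3) at $\hat Z$ and at $Z_c$, and using the triangle inequality, gives
$$\sum_k\|\Delta\phi(u_k)\|^2+K\lambda\|\Delta\|_{\rm HS}^2\le CK(\varepsilon^2+\lambda).$$
The same bound holds directly for $\Delta=Z_{\hat c}-Z_c$ when $\hat c\in\mathcal F$ fits the data. The left side equals $\operatorname{Tr}(\Delta(S+K\lambda)\Delta^*)$. Thus the two inequalities
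$$\phi(u)\otimes\phi(u)\preceq C(S+K\lambda)\quad\text{for all }u,\qquad K\Sigma\preceq C(S+K\lambda)\tag{8}$$
imply $\mathcal R_2+K^{-1/2}\mathcal R_\infty\le C(\sqrt\lambda+\varepsilon)$.

**Concentration.** We use Lemma 1 of Oliveira (2010) in the following form. Let $V_1,\dots,V_K$ be i.i.d. vectors with $\|V_1\|^2\le F$ and $\mathbb E\,V_1\otimes V_1\preceq I$. Then $K^{-1}\sum_kV_k\otimes V_k$ is within $1/2$ of its mean in operator norm, except with probability at most $4K^2e^{-K/(CF)}$, where $C$ is absolute. The bound is dimension-free and extends to $\ell^2$ by truncation.

Now let $Y_k$ be i.i.d. with second moment $\Sigma$ and $\|(\Sigma+\lambda)^{-1/2}Y_k\|^2\le F$. If $K\ge2$ and $K\ge CF\log(K/\delta)$, it follows that, with probability at least $1-\delta$,
$$K(\Sigma+\lambda)\preceq2\Big(\sum_kY_k\otimes Y_k+K\lambda\Big).\tag{9}$$

*Proof of Theorem 2.* Let $M$ be a positive operator whose $j$th diagonal entry is at most $j^{-1/q}$. Hadamard's inequality gives
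$$\log\det(I+M/\lambda)\le\sum_j\log(1+j^{-1/q}/\lambda)\le C\lambda^{-q}=CC_0^{-q}\frac K{\log K}.\tag{10}$$
We spend half of the controls on each inequality in (8).

For the first, let $S'$ be the sum of $\phi\otimes\phi$ over the controls selected so far, initially zero. As long as some $u\in\mathcal H$ satisfies $\langle\phi(u),(S'+K\lambda)^{-1}\phi(u)\rangle>1$, select it. Each selection at least doubles $\det(I+S'/(K\lambda))$. Apply (10) to $M=S'/K$. For large $C_0$, it shows that the procedure stops within $\lfloor K/2\rfloor$ steps. At that point $\phi(u)\otimes\phi(u)\preceq S'+K\lambda$ for all $u$.

For the second, we may assume $\Sigma\ne0$. Let $\Lambda(u)=\|(\Sigma+\lambda)^{-1/2}\phi(u)\|^2$. By (10),
$$\mathcal N\triangleq\int\Lambda\,d\mathbb P_c=\operatorname{Tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le\log\det(I+\Sigma/\lambda)\le CC_0^{-q}\frac K{\log K}.$$
Draw $\lceil K/2\rceil$ controls from the density $\varrho=(1+\Lambda/\mathcal N)/2$ with respect to $\mathbb P_c$. Apply (9) to $Y=\phi/\sqrt\varrho$, with $F=2\mathcal N$ and $\delta=1/2$. This is allowed for large $C_0$. Since $Y\otimes Y\preceq2\phi\otimes\phi$, some realization satisfies the second inequality in (8).

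Adding controls preserves both inequalities, so the union of the two designs, completed to $K$ controls, proves the theorem. ∎

*Proof of Theorem 6(a).* We first replace the features by characters of the torus $\Theta$. Choose $\eta$ so that Lemma 11 holds and both bounds in (6) decay geometrically. Take $\chi\in C_c^\infty(\Theta)$ with $0\le\chi\le1$ and $\chi=1$ on $\Theta'$. Split $\chi$ into finitely many smooth pieces, each supported in a ball on which $\sup_t|E(t)(\theta-\bar\theta)|\le\eta$, where $\bar\theta$ is the center.

For one piece $\chi_0$, apply (5) with $\bar u=u_{\bar\theta}$ and $w=E(\cdot)(\theta-\bar\theta)/\eta$. The product of exponentials equals
$$e^{\mathrm i\Omega(\mathbf t)\cdot(\theta-\bar\theta)},\qquad\Omega(\mathbf t)=\eta^{-1}\sum_iE(t_i)^\top\xi_i .$$
Since $E$ is Lipschitz, on a cell $\mathsf a$ of order $r$ the vector $\Omega(\mathbf t)$ stays within $Cr/\eta$ of a fixed vector $\Omega_{\mathsf a}$.

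Fix $J$ with $2qJ>m$, and put $\varkappa_{\mathsf a,l}=(1+|\pi l-\Omega_{\mathsf a}|)^{-J}$ for $l\in\mathbb Z^m$. The Fourier transform of $\chi_0$ decays rapidly. On the cell, the $l$th Fourier coefficient of $\chi_0(\theta)e^{\mathrm i\Omega(\mathbf t)\cdot(\theta-\bar\theta)}$ is therefore at most $C_\eta(1+r)^{2J}\varkappa_{\mathsf a,l}^2$. It follows that
$$\chi_0(\theta)p_c^{u_\theta}(t)=\sum_{\mathsf a,l}\mu_{\mathsf a}\varkappa_{\mathsf a,l}\,e^{\mathrm i\pi l\cdot\theta}z_{\mathsf a,l},\qquad\|z_{\mathsf a,l}\|_{L^2}\le C_\eta(1+r)^{2J}\varkappa_{\mathsf a,l}\frac{\Gamma_{\mathsf a}}{\mu_{\mathsf a}} .$$
By (6), the weights $\mu_{\mathsf a}\varkappa_{\mathsf a,l}$ lie in $\ell^{2q}$ and the coefficients are square summable, uniformly in $c$ and $t$.

Let $\mu_l^2$ be the sum of the squared weights at frequency $l$, over all cells and pieces. Since $q<1$, we have $\sum_l\mu_l^{2q}<\infty$. Merging equal frequencies by Cauchy–Schwarz gives
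$$\chi(\theta)p_c^{u_\theta}=Z_c\phi(\theta),\qquad\phi(\theta)=(\mu_le^{\mathrm i\pi l\cdot\theta})_{l\in\mathbb Z^m},\qquad\|Z_c\|_{\rm HS}\le C .$$

Apply (3) with these features to the data $\chi(\theta_k)\hat p_k$, and take the real part of the output. Now $\Sigma=\operatorname{diag}(\mu_l^2)$, so for every $\theta$,
$$\|(\Sigma+\lambda)^{-1/2}\phi(\theta)\|^2=\mathcal N=\sum_l\frac{\mu_l^2}{\mu_l^2+\lambda}\le C\lambda^{-q}.$$
Take $\lambda=C_0(K^{-1}\log(K/\delta))^{1/q}$ with $C_0$ large. Then $\mathcal N\le K$, and (9) applies to $Y=\phi$ with no reweighting. Since $\phi\otimes\phi\preceq\mathcal N(\Sigma+\lambda)$, both inequalities in (8) follow. Restricting to $\Theta'$, where $\chi=1$, finishes the proof. ∎

### A.5 Proofs of the Lower Bounds

All three proofs use the two-point argument. Suppose that two models give the same data on an event of probability at least $1/2$. Then, under one of them, the risk is at least half the distance between their flows with probability at least $1/4$.

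Let $G(t,\cdot)$ be the density of $\mathcal N(0,(1+\kappa t)I_n)$. Fix a nonzero function $\Psi\ge0$ in $C_c^\infty((T/2,T)\times\mathbb R^n)$. Given a function $g(t,v)$ that vanishes for $t>T/2$ and a function $\zeta(v)\ge0$, define
$$c_0=(g\,e_1,\ \kappa I_n),\qquad c_1=c_0+\zeta(v)\Big(\tfrac12\nabla\Psi-\frac{\Psi\,x}{2(1+\kappa t)},\ \Psi I_n\Big).\tag{11}$$
Both models belong to $\mathcal F$ when $\sup_t\|g(t,\cdot)\|_{H^\tau}$ and $\|\zeta\|_{H^\tau}$ are small enough.

**Lemma 12 (Hidden perturbation).** *Let $p_0=G(0,\cdot)$. Let $u$ be a control such that $\zeta(u(t))$ equals a constant $z\le1$ on $[T/2,T]$. Put $y=\int_0^Tg(t,u(t))\,dt$, and assume $|y|\le1$. Then $p^u_{c_1}=p^u_{c_0}$ if $yz=0$, and in all cases*
$$\|p_{c_1}^u-p_{c_0}^u\|\ge|y|z/C .$$

*Proof.* Let $L_0,L_1$ be the two Fokker–Planck operators, and let $f=p^u_{c_0}$. For $t\ge T/2$, we have $f(t,x)=G(t,x-ye_1)$. Hence
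$$(L_1-L_0)f=\frac z2\operatorname{div}\Big(\Psi\Big(\nabla f+\frac{xf}{1+\kappa t}\Big)\Big)=\frac{yz}{2(1+\kappa t)}\,\partial_1(\Psi f).$$
If $yz=0$, the flows agree by uniqueness.

In general, $(\partial_t-L_1)(p_{c_1}^u-f)=(L_1-L_0)f$. Test this equation against a fixed $\varphi\in C_c^\infty((T/2,T)\times\mathbb R^n)$ that equals $x_1$ near the support of $\Psi$. We get
$$\frac{|y|z}2\iint\frac{\Psi f}{1+\kappa t}\le\|p_{c_1}^u-f\|\,\|\partial_t\varphi+L_1^*\varphi\|\le C\|p_{c_1}^u-f\| .$$
The integral is bounded below uniformly over $|y|\le1$. ∎

**Lemma 13 (Backprojection).** *Write the sinusoidal family as $u_\theta(t)=E(t)\theta$. For every real $F\in C_c^\infty(\mathbb R^{d+1})$, there is a real function $g_*$ that vanishes for $t>T/2$, satisfies $\sup_t\|g_*(t,\cdot)\|_{H^\tau}<\infty$, and has*
$$\int_0^Tg_*(t,E(t)\theta)\,dt=F(\theta)\qquad\text{for all }\theta\in\mathbb R^{d+1}.$$

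*Proof.* Write $F(\theta)=\int\hat F(\Omega)e^{\mathrm i\Omega\cdot\theta}d\Omega$. Choose $\varpi\in C_c^\infty(0,T/2)$ with $\sum_{j\in\mathbb Z}\varpi(t+jT/4)=1$, and put
$$g_*(t,v)=\omega\,\varpi(t)\int_{\mathbb R^d}|\xi\cdot e_1|\,\hat F(E(t)^\top\xi)\,e^{\mathrm i\xi\cdot v}\,d\xi .$$
This function is real because $F$ is. Since $E(t)^\top$ is an isometry and $\hat F$ decays rapidly, the Sobolev bound holds.

At $v=E(t)\theta$, the integral over $\xi$ has period $T/4$ in $t$, as one sees by reversing the first coordinate of $\xi$. The map $(t,\xi)\mapsto E(t)^\top\xi$ on $[0,T/4)\times\mathbb R^d$ gives cylindrical coordinates on $\mathbb R^{d+1}$, with Jacobian $\omega|\xi\cdot e_1|$. The claimed identity is Fourier inversion in these coordinates. ∎

*Proof of Theorem 4.* Take $F$ supported in the unit ball, with $0\le F\le1$ and $F=1$ on the ball of radius $1/2$. Choose $2K$ disjoint balls in $\Theta'$, with centers $\theta^j$ and radius $h=K^{-1/(d+1)}/C$. For a small fixed $\epsilon_0>0$, put
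$$g_j(t,v)=\epsilon_0h^{\bar\tau}g_*\Big(t,\frac{v-E(t)\theta^j}h\Big).$$
By scaling, $\|g_j(t,\cdot)\|_{H^\tau}\le C\epsilon_0$. By Lemma 13,
$$\int_0^Tg_j(t,u_\theta(t))\,dt=\epsilon_0h^{\bar\tau}F\Big(\frac{\theta-\theta^j}h\Big).\tag{12}$$
Let $\zeta$ be $\epsilon_0$ times a cutoff that equals one on all control values.

A design meets at most $K$ of the $2K$ balls. Hence some ball $j$ is missed with probability at least $1/2$. Use the pair (11) with $g=g_j$. By Lemma 12 and (12), the two flows are identical for $\theta$ outside this ball. On the concentric ball of radius $h/2$, they differ by at least $h^{\bar\tau}/C$.

The distances corresponding to $\mathcal R'_\infty$ and $\mathcal R'_2$ are therefore at least $h^{\bar\tau}/C$ and $h^{\bar\tau+(d+1)/2}/C$. These are of order $K^{-\alpha}$ and $K^{-\alpha-1/2}$. ∎

The function $g_j$ is also bounded in $H^\tau$ jointly in $(t,v)$, since each time derivative costs at most a factor $1/h$. Theorem 4 is thus not caused by the roughness in time that $\mathcal F$ allows.

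*Proof of Theorem 6(b).* Let $F\ge0$ be a smooth function supported in the unit ball of $\mathbb R^d$, with $F(0)=1$. Use (11) with
$$\zeta(v)=\epsilon_0h^{\bar\tau}F(v/h),\qquad g(t,v)=\tfrac4T\mathbf 1_{\{t<T/4\}}\,\zeta(v).$$
In Lemma 12, we then have $y=\zeta(\theta')$ and $z=\zeta(\theta'+|\theta''|^2e_1)$. The product $yz$ vanishes unless $|\theta'|\le h$ and $|\theta''|^2\le2h$. This set has probability at most $Ch^{(m+d)/2}$.

For $h=K^{-2/(m+d)}/C$ with $C$ large, all $K$ samples miss the set with probability at least $1/2$. At $\theta=0$, the two flows differ by at least $h^{2\bar\tau}/C$. ∎

*Proof of Theorem 8.* Let
$$p_0=\sum_{j\ge1}\pi_jG(0,\cdot-x_j),\qquad x_j=j^2e_1,\qquad\pi_j\propto\frac1{j\log^2(j+1)} .$$
Index the balls and functions $g_j$ from the proof of Theorem 4 by $j=2K+1,\dots,4K$, and keep the same $\zeta$.

**1. The models.** Let $\chi$ be a cutoff on $\mathbb R^n$ that equals one on the unit ball, and put $\chi_j(x)=\chi((x-x_j)/\log K)$. For large $K$, these functions have disjoint supports and satisfy $\|\chi_j\|_{\mathcal X}^2\le C\log^nK$. Define
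$$\bar c=\Big(\iota\sum_jg_j(t,v)\chi_j(x)e_1,\ \kappa I_n\Big),\qquad\iota=(K\log^nK)^{-1/2}.$$
Let $\bar c_j$ be $\bar c$ plus the perturbation in (11), translated to $x_j$. The $\chi_j$ are orthogonal in $\mathcal X$, so all these models lie in $\mathcal F$ when $\epsilon_0$ is small.

**2. Reduction to Lemma 12.** Let $(c_0,c_1)$ be the pair (11) with $g=\iota g_j$, and let $f_0^u,f_1^u$ be its flows started from $G(0,\cdot)$. We claim that, uniformly in $u$ and $j$,
$$\big\|p^u_{\bar c_j}-p^u_{\bar c}-\pi_j(f_1^u-f_0^u)(\cdot,\cdot-x_j)\big\|\le Ce^{-(\log K)^2/C}.\tag{13}$$

Condition on the mixture component $i$ of the initial state. If $i\ne j$, then $|x_i-x_j|\ge K$, and the solutions for $\bar c$ and $\bar c_j$ coincide until they reach a ball of fixed radius around $x_j$. If $i=j$, they coincide with the translated solutions for $c_0$ and $c_1$ until they leave the ball of radius $\log K$ around $x_j$.

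The coefficients are bounded and the components are Gaussian. Each of these exceptional events therefore has probability at most $Ce^{-(\log K)^2/C}$. This bounds the function in (13) in $L^1(\mathbb R^n)$ at each time. The function is also bounded in $H^1$ by Lemma 9. Nash's inequality $\|f\|_{L^2}^{1+2/n}\le C\|\nabla f\|_{L^2}\|f\|_{L^1}^{2/n}$ now gives (13).

**3. Indistinguishability.** Run the learner on exact data from $\bar c$. Some ball $j$ is missed with probability at least $1/2$. Under $\bar c_j$, answer each query outside this ball with the flow of $\bar c$, and answer the other queries exactly. By (13) and Lemma 12, the errors are at most $K^{-A}$ for large $K$. When ball $j$ is missed, the two runs are identical.

At $\theta^j$, Lemma 12 and (13) show that the two flows differ by at least
$$\pi_j\,\iota\,K^{-\alpha}/C-Ce^{-(\log K)^2/C}.$$
The first term is $K^{-\alpha-3/2}$ up to a power of $\log K$. The difference therefore exceeds $2K^{-\beta}$ for large $K$. ∎

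### A.6 Proof of Proposition 5

The path law under $u_k$ determines the semimartingale characteristics of $X$. For $t>0$, the law of $X(t)$ has full support, and the coefficients are continuous in $x$. Hence
$$(c-\hat c)(t,\cdot,u_k(t))=0\qquad\text{for almost every }t\text{ and every }k .$$

The derivative $\partial_\theta u_\theta(t)$ has rank $d$. By the implicit function theorem and compactness, there is $r_0>0$ such that
$$\mathbb P_c\big(|u_\theta(t)-v|\le h\big)\ge h^d/C$$
whenever $h\le r_0$ and $v$ is within $r_0$ of $\{u_\theta(t):\theta\in\Theta'\}$.

Take $h=C(K^{-1}\log(K/\delta))^{1/d}$. We may assume that $h$ is small, since all flows are bounded. Apply a union bound over an $h$-net of the admissible pairs $(t,v)$, and use the Lipschitz continuity of the controls in time. With probability at least $1-\delta$, every admissible $v$ is within $Ch$ of some $u_k(t)$, simultaneously for all $t$.

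We use the scattered zeros inequality (Arcangéli, López de Silanes, and Torrens, 2007). If $\tau>d/2$ and $f\in H^\tau$ vanishes on a subset of a fixed ball with small fill distance $h$, then $|f|\le Ch^{\bar\tau}\|f\|_{H^\tau}$ on that ball. Apply it to $(c-\hat c)(t,\cdot,v)$, as a function of $v$, paired with unit vectors of $\mathcal X^{n+n^2}$. This gives
$$\|(c-\hat c)(t,\cdot,u_\theta(t))\|_{\mathcal X}\le Ch^{\bar\tau}\qquad\text{for }\theta\in\Theta'\text{ and almost every }t .$$
Duhamel's formula and Lemma 9 then bound the difference of the flows by $Ch^{\bar\tau}$. ∎
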